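# A Trust Region Algorithm for Lipschitz Subanalytic Programs: Bounded Iterates Converge, and a Feasible Limit Is B-Stationary under an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of Liu and Yuan for their robust trust region algorithm concerns accumulation points. It assumes smooth functions, a bounded penalty parameter and the Mangasarian–Fromovitz condition. We give a modified, deterministic algorithm that uses only function values and subgradients. If the functions are locally Lipschitz and subanalytic and the iterates are bounded, the whole sequence converges and has finite length. This requires no constraint qualification and no bound on the penalty parameter. An infeasible limit is directionally stationary for the constraint violation. If the limit is feasible and a local error bound holds there, then the penalty parameter stays bounded, the limit is a B-stationary Kuhn-Tucker point, and the error decays like a negative power of the number of evaluations. The proof rests on a Łojasiewicz inequality for subgradients collected in the trust region, which is uniform in the penalty parameter. Results on accumulation points are also proved without subanalyticity.

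Key words: Trust region algorithm, Nonsmooth programming, Łojasiewicz inequality, Error bound, B-stationarity.

## 1. Introduction

Exact penalty functions allow trust region methods to proceed when the linearized constraints are inconsistent. Methods of this kind were developed by Fletcher(1981), Burke(1992) and Yuan(1995). Liu and Yuan(2001) combined such a function with a step computed from two subproblems. Their main result, Theorem 3.6, states that a feasible accumulation point is a Kuhn-Tucker point if the Mangasarian–Fromovitz constraint qualification (MFCQ) holds there. It assumes twice continuously differentiable functions and bounded iterates, radii, Hessian approximations and penalty parameters. It also assumes that the normal step vanishes with the constraint violation.

For smooth problems, later work has gone in two directions. The first weakens the constraint qualification, see Andreani, Martínez and Svaiter(2010) and Andreani, Martínez, Ramos and Silva(2018). In particular, Andreani, Haeser, Prado and Secchin(2025) showed that a local error bound suffices for an augmented Lagrangian method. The second proves convergence of the whole sequence. Bolte and Pauwels(2016) did so for SQP methods on smooth semialgebraic and analytic problems, under a condition of Mangasarian–Fromovitz type that keeps the penalty parameter bounded.

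Less is known for functions that are only Lipschitz continuous. The methods of Audet and Dennis(2006), Curtis and Overton(2012) and Fasano, Liuzzi, Lucidi and Rinaldi(2014) give stationarity in the sense of Clarke along subsequences. Grimmer and Jia(2025) bound the cost of an approximate form of this property. Kanzow and Krüger(2026) treat composite problems, given approximately stationary points of nonsmooth subproblems. For unconstrained problems, Lai and Song(2025) study the convergence of the whole subgradient sequence.

A Clarke stationary point may have a feasible descent direction. B-stationarity excludes this, but it is usually obtained from special structure, as in Pang, Razaviyayn and Alvarado(2017). For complementarity constraints, Nurkanović and Leyffer(2025) obtain it with combinatorial subproblems under a Mangasarian–Fromovitz condition at all feasible points. Birgin and Martínez(2026) obtain it under linear independence at the limit. Without structure, Audet, Bouchet and Bourdin(2025) reach local minimizers by making the trial points dense in a fixed neighbourhood of the limit.

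We study the problem

$$\min\ f(x)\quad \text{s.t.}\quad c_i(x)=0,\ i\in E,\qquad c_i(x)\ge 0,\ i\in I, \tag{1.1}$$

where $E$ and $I$ are finite and all functions are locally Lipschitz on $\Re^n$. Let $F$ be the feasible set. Put $v(x)=\|c(x)_-\|$, where $c_i(x)_-=c_i(x)$ for $i\in E$ and $c_i(x)_-=\min\{c_i(x),0\}$ for $i\in I$.

A point $x^*\in F$ is a *Kuhn-Tucker point* if, for some $\lambda$,

$$0\in\partial f(x^*)-\sum_i\lambda_i\partial c_i(x^*),\qquad \lambda_i\ge0,\quad \lambda_ic_i(x^*)=0\quad (i\in I), \tag{1.2}$$

where $\partial$ is the Clarke subdifferential. It is *B-stationary* if the directional derivative $f'(x^*;d)$ is nonnegative for every $d$ in the Bouligand tangent cone of $F$ at $x^*$. The *error bound* holds at $x^*\in F$ if, for some $\kappa>0$,

$$\operatorname{dist}(x,F)\le\kappa\, v(x)\quad\text{for all $x$ near }x^*. \tag{1.3}$$

This condition is strictly weaker than MFCQ.

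Our main result, Theorem 3.10, assumes in addition that the functions are subanalytic and the iterates bounded. Subanalytic functions include semialgebraic functions and functions built from analytic ones by composition, maxima and minima. The theorem has three parts.

- The whole sequence converges, whether or not the penalty parameter is bounded, and with no constraint qualification.
- An infeasible limit has no direction of first order descent for $v$.
- A feasible limit satisfying (1.3) is a B-stationary Kuhn-Tucker point, and the penalty parameter is then bounded.

We know of no published method with these guarantees for Lipschitz constraints. Without subanalyticity, Theorem 3.5 recovers the conclusion of Liu and Yuan under weaker hypotheses.

The results concern a modified algorithm, and Section 5 shows that a modification is necessary. The step of Liu and Yuan may still be tried, with arbitrary Hessian approximations, but the proofs rest on the added safeguards. The main tool is Lemma 3.7. Besides convergence, it bounds the distance to the limit by a power of the current tolerance when the penalty parameter is bounded. Occasional trial steps of vanishing length then suffice to exclude descent directions at the limit itself.

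Section 2 states the algorithm, and Section 3 proves its global convergence. Section 4 treats rates of convergence and the smooth degenerate case. Section 5 gives two examples.

All norms are Euclidean, and $B(x,r)$ is a closed ball. We write $v_k=v(x_k)$. The letter $C$ denotes positive constants independent of $k$.

## 2. The Algorithm

The merit function is

$$P(x,\mu)=f(x)+\mu v(x). \tag{2.1}$$

To describe its subgradients, let

$$\Lambda(x)=\{\lambda:\ \|\lambda\|\le1,\ \lambda_i\ge0\ (i\in I),\ -\lambda^Tc(x)=v(x)\}.$$

Then $-\Lambda(x)$ is the subdifferential of the convex function $y\mapsto\|y_-\|$ at $c(x)$. Every $\lambda\in\Lambda(x)$ has $\lambda_i=0$ when $i\in I$ and $c_i(x)>0$. At an infeasible point, $\Lambda(x)=\{-c(x)_-/v(x)\}$. Set

$$H(x)=\operatorname{conv}\Big\{-\sum_i\lambda_ib_i:\ \lambda\in\Lambda(x),\ b_i\in\partial c_i(x)\Big\},\qquad G(x,\mu)=\partial f(x)+\mu H(x). \tag{2.2}$$

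These maps are upper semicontinuous and have compact convex values. Moreover $\partial_xP(x,\mu)\subset G(x,\mu)$, see Clarke(1983), Section 2.3. One subgradient of each function gives an element of $G(x,\mu)$.

Iteration $k$ has a point $x_k$, a penalty parameter $\mu_k\ge1$, a tolerance $\epsilon_k\in(0,1]$ and the trust region radius $\Delta_k=\epsilon_k^2$. A step $s$ is *acceptable* if

$$P(x_k,\mu_k)-P(x_k+s,\mu_k)\ge\frac{\mu_k}{4}\max\{\epsilon_k^3,\ \epsilon_k\|s\|,\ \|s\|^3\}. \tag{2.3}$$

For a finite set $W$ of subgradients we use the subproblem

$$\min\ \max_{u\in W}u^Ts\quad\text{s.t.}\quad \|s\|\le\Delta_k. \tag{2.4}$$

Let $w$ be the shortest vector in $\operatorname{conv}W$, found by convex quadratic programming. If $w\ne0$, then $s=-\Delta_kw/\|w\|$ solves (2.4), and the predicted reduction is $\Delta_k\|w\|$. The next procedure enlarges $W$ until this prediction is either reliable or small. It goes back to Goldstein(1977), and its form follows Zhang, Lin, Jegelka, Sra and Jadbabaie(2020) and Davis, Drusvyatskiy, Lee, Padmanabhan and Ye(2022).

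**Procedure 2.1.** Start with $W$ consisting of one element of $G(x_k,\mu_k)$.

*(a)* Compute $w$. If $\|w\|\le\mu_k\epsilon_k$, return the vector $w_k=w$.

*(b)* Let $s=-\Delta_kw/\|w\|$. If $P(x_k,\mu_k)-P(x_k+s,\mu_k)\ge\frac14\Delta_k\|w\|$, return the step $s$.

*(c)* Find $t\in[0,1]$ and $u\in G(x_k+ts,\mu_k)$ with $u^Tw\le\frac12\|w\|^2$. Add $u$ to $W$ and go to (a).

For subanalytic functions, (c) is carried out by testing $t=\frac12,\frac14,\frac34,\frac18,\dots$ with arbitrary subgradients, see Lemma 4.1. For general Lipschitz functions one may substitute the randomized routine of Davis et al.(2022), which has the same two exits.

In the algorithm, to *try* a step means the following: if it is acceptable, call it $s_k$ and go to Step 5; otherwise continue.

**Algorithm 2.2.**

*Step 0.* Choose $x_0$, $\mu_0\ge1$ and $\epsilon_0\in(0,1]$. Choose nonzero vectors $d_1,d_2,\dots$ that are dense in $\Re^n$, and positive integers $k_1<k_2<\cdots$. Set $k=0$.

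*Step 1.* If $k=k_i$ for some $i$, try $\ell_kd_i/\|d_i\|$, where $\ell_k=1/(1+|\ln\epsilon_k|)$.

*Step 2.* Optionally try one step chosen in any way, for example the composite step of Liu and Yuan(2001).

*Step 3.* Run Procedure 2.1. If it returns a step, call it $s_k$ and go to Step 5.

*Step 4.* If $v_k\le\mu_k\epsilon_k^2$, set $x_{k+1}=x_k$, $\mu_{k+1}=\mu_k$, $\epsilon_{k+1}=\epsilon_k/2$ and go to Step 6. Otherwise try those steps $v_kd_i$, $i\le1+\log_2\mu_k$, whose length is at most $\sqrt{v_k}$. If none is acceptable, set

$$x_{k+1}=x_k,\qquad\mu_{k+1}=2\mu_k,\qquad\epsilon_{k+1}=\min\{1,\sqrt{v_k/\mu_k}\} \tag{2.5}$$

and go to Step 6.

*Step 5.* Set $x_{k+1}=x_k+s_k$, $\mu_{k+1}=\mu_k$, $Ared_k=P(x_k,\mu_k)-P(x_{k+1},\mu_k)$ and

$$\epsilon_{k+1}=\min\big\{1,\ \max\{2\epsilon_k,\sqrt{Ared_k/\mu_k}\}\big\}. \tag{2.6}$$

*Step 6.* Increase $k$ by one and return to Step 1.

The sequence $\{k_i\}$ may be as sparse as one wishes. Dense directions and a forcing term in the acceptance test are borrowed from direct search, see Audet and Dennis(2006) and Fasano et al.(2014).

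An iteration that reaches Step 5 is *successful*. Every other iteration is *null*: it is either a *reducing* iteration, which halves $\epsilon_k$, or a *penalty* iteration, which applies (2.5). At each null iteration,

$$w_k\in\operatorname{conv}\bigcup_{y\in B(x_k,\epsilon_k^2)}G(y,\mu_k),\qquad\|w_k\|\le\mu_k\epsilon_k. \tag{2.7}$$

## 3. Global Convergence of the Algorithm

We first check that the algorithm is well defined. The argument is the standard one for Procedure 2.1.

**Lemma 3.1.** *Let $M>0$ bound the norms of the elements of $G(\cdot,\mu_k)$ on $B(x_k,\Delta_k)$. The pair required in (c) exists, and (c) is executed at most $\lceil16M^2/(\mu_k\epsilon_k)^2\rceil$ times. A step returned in (b) is acceptable.*

*Proof.* If the test in (b) fails, Lebourg's mean value theorem gives $t$ and $u\in G(x_k+ts,\mu_k)$ with $u^Ts>-\frac14\Delta_k\|w\|$. Hence $u^Tw<\frac14\|w\|^2$.

For any $u$ accepted in (c) and $\alpha=\|w\|^2/(8M^2)$,

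$$\|w+\alpha(u-w)\|^2\le(1-\alpha)\|w\|^2+4\alpha^2M^2=\|w\|^2-\frac{\|w\|^4}{16M^2}.$$

So each pass increases $\|w\|^{-2}$ by at least $1/(16M^2)$, which gives the count.

A step returned in (b) has length $\epsilon_k^2$ and reduces $P$ by at least $\mu_k\epsilon_k^3/4$. It therefore satisfies (2.3). ∎

**Assumption 3.2.** *(1) The functions $f$ and $c_i$ are locally Lipschitz. (2) The sequence $\{x_k\}$ is bounded.*

Let $X$ be a closed ball containing the iterates, and let $\Omega=X+B(0,1)$. Let $L\ge1$ be a Lipschitz constant of $f$, $c$ and $v$ on $\Omega$ that also bounds $\partial f$ and $H$ there. Define

$$\Phi(x,\mu)=v(x)+\frac{f(x)-\min_\Omega f}{\mu},\qquad\Phi_k=\Phi(x_k,\mu_k),\qquad P_k=P(x_k,\mu_k).$$

At a successful iteration $\Phi_k-\Phi_{k+1}=Ared_k/\mu_k$, and a null iteration does not increase $\Phi_k$. Thus $\Phi_k$ decreases to a limit $\Phi^*\ge0$.

**Lemma 3.3.** *Under Assumption 3.2, $\epsilon_k\to0$ and there are infinitely many null iterations. Every accumulation point of $\{x_k\}$ is the limit of a subsequence indexed by null iterations.*

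*Proof.* At a successful iteration $\epsilon_k^3\le4(\Phi_k-\Phi_{k+1})$. Each penalty iteration doubles $\mu_k$, while $v_k$ is bounded. Hence, by (2.5) and (2.6), for each $e>0$ only finitely many successful or penalty iterations have $\epsilon_{k+1}>e$. All other iterations halve $\epsilon_k$, so $\epsilon_k\to0$.

In particular, the upper bound 1 in (2.5) and (2.6) is inactive for large $k$. Since successful iterations do not reduce $\epsilon_k$, infinitely many iterations are null.

Let $k$ be large, and let $j$ be the last null iteration before $k$. For $j<i<k$, (2.3) and (2.6) give

$$\|s_i\|^3\le4\epsilon_{i+1}^2\le4\,(2^{-(k-i-1)}\epsilon_k)^2.$$

Therefore $\|x_k-x_j\|\le C\epsilon_k^{2/3}\to0$. ∎

**Lemma 3.4.** *Let Assumption 3.2 hold and $\mu_k\to\infty$. Then $v_k\to\Phi^*$. If $\Phi^*>0$, every accumulation point $x^*$ satisfies $0\in\sum_ic_i(x^*)_-\,\partial c_i(x^*)$. If $\Phi^*=0$, the error bound fails at every accumulation point of the subsequence indexed by penalty iterations.*

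*Proof.* The first claim holds because $\Phi_k-v_k\to0$. For the second, divide (2.7) by $\mu_k$ and pass to the limit along a subsequence from Lemma 3.3. Since $H$ is upper semicontinuous with compact convex values, $0\in H(x^*)$. At an infeasible point this is the stated inclusion.

Now let $\Phi^*=0$. Suppose that $x_k\to x^*$ along penalty iterations and that (1.3) holds at $x^*$. Choose $N$ such that every point of $B(0,\kappa)$ is within $1/(2L)$ of one of $d_1,\dots,d_N$. Let $R=\max_{i\le N}\|d_i\|$.

For large $k$ in the subsequence there is $z_k\in F$ with $\|z_k-x_k\|\le\kappa v_k$. So some step $s=v_kd_i$ with $i\le N$ satisfies $\|x_k+s-z_k\|\le v_k/(2L)$. Then $v(x_k+s)\le v_k/2$, and for large $k$,

$$P(x_k,\mu_k)-P(x_k+s,\mu_k)\ge\tfrac12\mu_kv_k-LRv_k\ge\tfrac14\mu_kv_k .$$

At a penalty iteration $v_k>\epsilon_k^3$. For large $k$ we also have $\epsilon_k\|s\|\le v_k$ and $\|s\|^3\le v_k$, so $s$ is acceptable. Finally, $N\le1+\log_2\mu_k$ and $\|s\|\le\sqrt{v_k}$ for large $k$, so $s$ is tried in Step 4. Thus $k$ cannot be a penalty iteration, a contradiction. ∎

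The next result is the direct counterpart of Theorem 3.6 of Liu and Yuan(2001).

**Theorem 3.5.** *Let Assumption 3.2 hold. Suppose either that $\{\mu_k\}$ is bounded, or that every accumulation point of $\{x_k\}$ is feasible and satisfies the error bound. Then $\mu_k$ is eventually equal to a constant $\mu$, and every accumulation point $x^*$ is feasible and satisfies $0\in G(x^*,\mu)$. If the functions $c_i$, $i\in E$, are continuously differentiable, $x^*$ is a Kuhn-Tucker point.*

*Proof.* By Lemma 3.4 the second hypothesis implies the first. So all late null iterations are reducing, and along them $v_k\le\mu\epsilon_k^2\to0$ and $w_k\to0$. Lemma 3.3 and upper semicontinuity give $v(x^*)=0$ and $0\in G(x^*,\mu)$.

The sets $\Lambda(x^*)$ and $\partial c_i(x^*)$ are convex, and $\lambda_i\ge0$ for $i\in I$. If $\partial c_i(x^*)$ is a singleton for each $i\in E$, the convex hull in (2.2) is therefore redundant. This gives (1.2). ∎

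To pass from accumulation points to the whole sequence we add one hypothesis.

**Assumption 3.6.** *The graphs of $f$ and of the $c_i$ are subanalytic.*

Below, *definable* means globally subanalytic. We use three known facts. The first two are in van den Dries and Miller(1996). The third is Theorem 5.8 of Davis, Drusvyatskiy, Kakade and Lee(2020).

(S1) Semialgebraic sets and bounded subanalytic sets are definable, and so is every set described from definable sets by a first order formula. A definable family of nonempty sets has a definable selection. The members of a definable family have a uniformly bounded number of connected components.

(S2) Near $0^+$, a definable function $\zeta(t)$ either vanishes identically or is a convergent Puiseux series $bt^q+\cdots$ with $b\ne0$ and $q$ rational. Hence $t\zeta'(t)=O(|\zeta(t)|)$. If $\zeta$ is bounded, then also $t\zeta'(t)\to0$.

(S3) Let $\varphi$ be locally Lipschitz and subanalytic, and let $y$ be an absolutely continuous curve. Then, for almost every $t$, $(\varphi\circ y)'(t)=g^Ty'(t)$ for all $g\in\partial\varphi(y(t))$.

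Call $(\varphi,D)$ a *tame pair* if $\varphi$ is Lipschitz on $\Omega$, $D$ is a bounded set-valued map on $\Omega$, both are definable, and the chain rule in (S3) holds with $D$ in place of $\partial\varphi$. Under Assumptions 3.2 and 3.6, the pairs $(f,\partial f)$, $(v,H)$ and $(0,\{0\})$ are tame. For $(v,H)$, apply (S3) to each $c_i$ along $y$, and to $\|(\cdot)_-\|$ along $c\circ y$.

Bolte, Daniilidis, Lewis and Shiota(2007) proved a Łojasiewicz inequality for Clarke subgradients of a fixed function at a single point. It does not apply to (2.7), which mixes subgradients from different points and in which $\mu_k$ may be unbounded. Davis and Jiang(2025) have an inequality for such mixtures near minimizers with quadratic growth and additional smooth structure. The following lemma needs neither property.

**Lemma 3.7.** *Let $(\varphi,D)$ and $(\psi,K)$ be tame pairs and let $\gamma\in\Re$. There are $\theta\in[\frac23,1)$ and $\bar t\in(0,1]$ with the following property. Suppose that $x\in X$, $\mu\ge1$ and $\eta\in(0,1]$ satisfy*

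$$\mu|\psi(x)|\le\eta^2,\qquad B(0,\eta)\cap\operatorname{conv}\bigcup_{y\in B(x,\eta^2/\mu)}\big(D(y)+\mu K(y)\big)\ne\emptyset. \tag{3.1}$$

*If $|\varphi(x)+\mu\psi(x)-\gamma|\le\bar t$, then $|\varphi(x)+\mu\psi(x)-\gamma|^\theta\le\eta$.*

*Proof.* Let $S$ be the set of such triples $(x,\mu,\eta)$ satisfying (3.1). It is definable by Carathéodory's theorem. A triple stays in $S$ when $\eta$ is increased within $(0,1]$. For $t>0$ put

$$\chi(t)=\inf\{\eta:\ (x,\mu,\eta)\in S,\ |\varphi(x)+\mu\psi(x)-\gamma|=t\},$$

with $\chi(t)=1$ if there is no such triple. If $\chi$ has a leading exponent $q<1$ at $0^+$, the lemma holds for any $\theta\in(\max\{q,\frac23\},1)$. Otherwise (S2) gives $A>0$ with $\chi(t)<At$ for all small $t$. We show that this is impossible.

By (S1) there are definable functions $x,\mu$ and $\alpha_l,z_l,g_l,u_l$ $(l=0,\dots,n)$ of $t$ with the following properties. The $\alpha_l$ are convex weights, $x\in X$ and $\mu\ge1$. With $y_l=x+z_l$, we have $g_l\in D(y_l)$ and $u_l\in K(y_l)$. Moreover,

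$$|\varphi(x)+\mu\psi(x)-\gamma|=t,\qquad\mu|\psi(x)|\le A^2t^2,\qquad\mu\|z_l\|\le A^2t^2,$$

and $w=\sum_l\alpha_l(g_l+\mu u_l)$ satisfies $\|w\|\le At$. By (S2), all these functions are continuously differentiable for small $t>0$.

By Lipschitz continuity, the quantities

$$\mu\psi(x),\qquad\varphi(y_l)-\varphi(x),\qquad\mu\psi(y_l),\qquad\mu z_l$$

are $O(t^2)$. Apply the bound $|\zeta'|=O(|\zeta|/t)$ to $\mu\psi(x)$, to $\varphi(y_l)-\varphi(x)$, to $\psi(y_l)$ and to the components of $z_l$. It shows that

$$(\mu\psi(x))',\qquad(\varphi(y_l)-\varphi(x))',\qquad\mu\,(\psi(y_l))',\qquad\mu z_l'$$

are all $O(t)$. Also $\|g_l+\mu u_l\|=O(\mu)$. So for each $l$ and almost every small $t$, the chain rule gives

$$\begin{aligned}(\varphi(x)+\mu\psi(x))'&=(\varphi(y_l))'+\mu\,(\psi(y_l))'+O(t)\\&=(g_l+\mu u_l)^T(x'+z_l')+O(t)\\&=(g_l+\mu u_l)^Tx'+O(t).\end{aligned}$$

The left side equals $\pm1$ and does not depend on $l$. Averaging with the weights $\alpha_l$ yields

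$$1\le|w^Tx'|+O(t)\le At\|x'(t)\|+O(t).$$

Since $x(t)$ is bounded, the right side tends to zero by (S2). This contradiction proves the lemma. ∎

Both restrictions in (3.1) matter. With the radius $\eta$ in place of $\eta^2$, the lemma fails for $\varphi(x)=|x|$, $\psi=0$, $\mu=1$ and $x=\eta$. Without the bound on $\mu\psi$, it fails for $\varphi(x)=-x$, $\psi(x)=x^2$ and $x=1/(2\mu)$.

We use the lemma at null iterations in two ways, noting that its conclusion is trivial for $\eta>1$. The pairs $(f,\partial f)$ and $(v,H)$, together with (2.7), give

$$|P_k-\gamma|^\theta\le\max\{\mu_k\epsilon_k,\sqrt{\mu_kv_k}\}\qquad\text{if }|P_k-\gamma|\le\bar t. \tag{3.2}$$

Dividing (2.7) by $\mu_k$ gives a convex combination of elements of $H$ with norm at most $\epsilon_k+L/\mu_k$. So the pairs $(v,H)$ and $(0,\{0\})$, with $\mu=1$, give

$$|v_k-\gamma|^\theta\le\epsilon_k+L/\mu_k\qquad\text{if }|v_k-\gamma|\le\bar t. \tag{3.3}$$

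In each inequality $\theta$ and $\bar t$ depend on $\gamma$ but not on $k$.

**Lemma 3.8.** *Let Assumptions 3.2 and 3.6 hold. Suppose that $\{\mu_k\}$ is bounded, or that $\mu_k\to\infty$ and $\Phi^*>0$. Let $\nu=\lim1/\mu_k$. There is $\beta>0$ such that, for all large $k$,*

$$\sum_{j\ge k}\|x_{j+1}-x_j\|\le C\epsilon_k^\beta,\qquad0\le\frac1{\mu_k}-\nu\le C\epsilon_k^2. \tag{3.4}$$

*Proof.* Put $t_k=\Phi_k-\Phi^*\ge0$. We claim that every late null iteration satisfies

$$t_k^\theta\le C\epsilon_{k+1},\qquad1/\mu_k-\nu\le C\epsilon_{k+1}^2. \tag{3.5}$$

If $\mu_k=\mu$ for large $k$, such an iteration is reducing. Then (3.2) with $\gamma=\lim P_k$ gives $t_k^\theta\le\mu\epsilon_k=2\mu\epsilon_{k+1}$. The second inequality is trivial.

In the other case $\nu=0$ and $v_k\to\Phi^*>0$. Both kinds of late null iteration satisfy

$$\epsilon_{k+1}\ge\tfrac12\max\{\epsilon_k,\sqrt{v_k/\mu_k}\},$$

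so $1/\mu_k\le C\epsilon_{k+1}^2$. Using (3.3) with $\gamma=\Phi^*$ and the fact that $\theta\ge\frac12$, we get

$$t_k^\theta\le|v_k-\Phi^*|^\theta+C\mu_k^{-\theta}\le\epsilon_k+C\mu_k^{-1/2}\le C\epsilon_{k+1}.$$

This proves (3.5).

The sequences $t_k$ and $1/\mu_k$ are nonincreasing, and successful iterations do not reduce $\epsilon_k$. Hence $t_k^\theta\le C\epsilon_k$ and $1/\mu_k-\nu\le C\epsilon_k^2$ for all large $k$.

At a late successful iteration $t_k>0$. Concavity and (2.3) give

$$t_k^{1-\theta}-t_{k+1}^{1-\theta}\ge(1-\theta)\frac{t_k-t_{k+1}}{t_k^\theta}\ge\frac{1-\theta}{4C}\|s_k\|.$$

We sum these inequalities, as in the classical argument of Łojasiewicz (see Absil, Mahony and Andrews(2005)). The length in (3.4) is then at most $Ct_k^{1-\theta}$, so we may take $\beta=(1-\theta)/\theta$. ∎

In the remaining case we work with $P_k$, which is not monotone and may lie on either side of its limit.

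**Lemma 3.9.** *Let Assumptions 3.2 and 3.6 hold, and suppose that $\mu_k\to\infty$ and $\Phi^*=0$. Then $\mu_kv_k\to0$ along the penalty iterations, and for some $\rho>0$,*

$$\sum_{j\ge k}\|x_{j+1}-x_j\|=O(\mu_k^{-\rho}). \tag{3.6}$$

*Proof.* Put $a_k=\mu_kv_k$ and $\tau_k=\mu_k\epsilon_k$, and let $J$ be the set of penalty iterations. For $k\in J$ we have $\tau_k<\sqrt{a_k}$.

Let $\theta_0$ be the exponent in (3.3) for $\gamma=0$. For large $k\in J$,

$$v_k^{\theta_0}\le(\sqrt{a_k}+L)/\mu_k,\qquad\text{and so}\qquad a_k\le v_k^{1-\theta_0}(\sqrt{a_k}+L).$$

Since $v_k\to0$, the second inequality forces $a_k<1$ for large $k\in J$. The first then gives

$$a_k\le C\mu_k^{-(1-\theta_0)/\theta_0},\qquad k\in J. \tag{3.7}$$

The right side decreases geometrically along $J$. The sequence $P_k$ is bounded below and increases only for $k\in J$, where it increases by $a_k$. Hence it has a limit $P^*$, and $Ared_k\to0$.

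Let $e_k=P_k-P^*$. Take $\theta$ from (3.2) with $\gamma=P^*$, and put $p=1/\theta\in(1,\frac32]$. We prove by induction, starting after a late null iteration, that

$$|e_k|\le4\tau_k^p. \tag{3.8}$$

- After a reducing iteration, (3.2) gives $|e_{k+1}|=|e_k|\le\tau_k^p\le4\tau_{k+1}^p$.
- After a penalty iteration, $\tau_{k+1}=2\sqrt{a_k}$, and (3.2) gives $|e_{k+1}|\le a_k^{p/2}+a_k\le4\tau_{k+1}^p$.
- After a successful iteration, $\tau_{k+1}\ge\max\{2\tau_k,\sqrt{Ared_k}\}$ and $Ared_k\le1$. The induction hypothesis gives $|e_{k+1}|\le4\tau_k^p+Ared_k\le3\tau_{k+1}^p$.

Now let $\omega(t)=\operatorname{sign}(t)|t|^{1-\theta}$, and consider a late successful iteration. On $[e_{k+1},e_k]$ we have $|t|\le2\max\{|e_k|,Ared_k\}$. Integrate $\omega'$ over this interval and use (3.8), $\theta\ge\frac23$ and (2.3). The result is

$$\omega(e_k)-\omega(e_{k+1})\ge\frac{1-\theta}2\min\Big\{\frac{Ared_k}{4\tau_k},\ Ared_k^{1/3}\Big\}\ge\frac{1-\theta}{32}\|s_k\|.$$

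A penalty iteration raises $\omega(e_k)$ by at most $2a_k^{1-\theta}$, and a reducing iteration leaves it unchanged. Therefore, for large $k$,

$$\sum_{j\ge k}\|x_{j+1}-x_j\|\le C\Big(|e_k|^{1-\theta}+\sum_{j\in J,\ j\ge k}a_j^{1-\theta}\Big). \tag{3.9}$$

Given a large $k$, let $i$ be the last penalty iteration before it. Then $\mu_i=\mu_k/2$ and $\tau_{i+1}=2\sqrt{a_i}$. Applying (3.9) at $i+1$, together with (3.7) and (3.8), gives (3.6). ∎

We can now prove the main theorem. Locally Lipschitz subanalytic functions have directional derivatives, by (S2). We write $\partial_L$ for the limiting subdifferential.

**Theorem 3.10.** *Let $f$ and the $c_i$ be locally Lipschitz and subanalytic, and let the iterates of Algorithm 2.2 be bounded. Then $\sum_k\|x_{k+1}-x_k\|<\infty$, so $x_k$ converges to a point $x^*$. Exactly one of the following cases occurs.*

*(i) The parameter $\mu_k$ is eventually equal to a constant $\mu$, the point $x^*$ is feasible, and $f'(x^*;d)+\mu v'(x^*;d)\ge0$ for all $d$. The point $x^*$ is B-stationary and is a Kuhn-Tucker point, with a multiplier satisfying*

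$$0\in\partial_Lf(x^*)+\partial_L(-\lambda^Tc)(x^*). \tag{3.10}$$

*(ii) $\mu_k\to\infty$, the point $x^*$ is infeasible, and $v'(x^*;d)\ge0$ for all $d$.*

*(iii) $\mu_k\to\infty$, the point $x^*$ is feasible, and the error bound fails at $x^*$.*

*In particular, (i) holds whenever $x^*$ is feasible and satisfies the error bound.*

*Proof.* Lemmas 3.8 and 3.9 cover all possibilities and give finite length. If $\{\mu_k\}$ is bounded, $x^*$ is feasible by Theorem 3.5. If $\mu_k\to\infty$ and $x^*$ is feasible, Lemma 3.4 gives (iii).

In the other two cases Lemma 3.8 applies. Let $\Psi=v+\nu(f-\min_\Omega f)$, so that $\Psi(x^*)=\Phi^*$. Suppose that $\Psi'(x^*;d)=-\sigma<0$ for a unit vector $d$. Choose a subsequence of indices $i$ with $d_i/\|d_i\|\to d$, and let $s$ be the step tried in Step 1 at $k=k_i$.

We have $\ell_k\to0$, and every positive power of $\epsilon_k$ is $o(\ell_k)$. So (3.4) gives $x_k+s=x^*+\ell_kd+o(\ell_k)$. Since $\Psi$ is Lipschitz,

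$$\Phi(x_k+s,\mu_k)=\Psi(x_k+s)+O(\epsilon_k^2)=\Phi^*-\sigma\ell_k+o(\ell_k).$$

As $\Phi_k\ge\Phi^*$, the left side of (2.3) is at least $\mu_k\sigma\ell_k/2$ for large $i$. The right side is $\mu_k\,o(\ell_k)$. Thus $s$ is accepted and $\Phi_{k+1}<\Phi^*$, which is impossible. Hence $\Psi'(x^*;d)\ge0$ for all $d$. This proves (ii) and the inequality in (i).

In case (i), let $d$ be tangent to $F$ at $x^*$. Then $v'(x^*;d)=0$, because $v$ is Lipschitz and vanishes on $F$. So $f'(x^*;d)\ge0$, and $x^*$ is B-stationary.

Finally, $P(\cdot,\mu)$ is Lipschitz near $x^*$ and has nonnegative directional derivatives there, so $0\in\partial_LP(\cdot,\mu)(x^*)$. The sum and chain rules for Lipschitz functions (Rockafellar and Wets(1998), 10.9 and 10.49) give (3.10) for some $\lambda\in\mu\Lambda(x^*)$. Since $\partial_L\subset\partial$, Clarke's sum rule yields (1.2). ∎

When $x^*$ is feasible, the points examined in Steps 1, 3 and 4 lie within $\max\{\ell_k,\epsilon_k^2,\sqrt{v_k}\}$ of $x_k$. They converge to $x^*$, so B-stationarity is obtained without filling any open set with trial points.

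## 4. Local Discussion

An *evaluation* means computing $f$, $c$ and one Clarke subgradient of each function at one point. We first bound the work in Procedure 2.1. For related deterministic searches, see Kong and Lewis(2024).

**Lemma 4.1.** *Let Assumptions 3.2 and 3.6 hold. Suppose that (c) tests the dyadic points of $(0,1)$ in order of increasing denominator, with an arbitrary element of $G$ at each. Then Procedure 2.1 uses $O(\epsilon_k^{-3})$ evaluations.*

*Proof.* We may take $M=2L\mu_k$ in Lemma 3.1, so there are $O(\epsilon_k^{-2})$ passes. In one pass, let

$$T=\{t\in[0,1]:\ u^Tw<\tfrac12\|w\|^2\ \text{ for all }u\in G(x_k+ts,\mu_k)\},$$

and let $|T|$ be its measure. By the chain rule, the derivative of $t\mapsto P(x_k+ts,\mu_k)$ is at most $-\frac12\Delta_k\|w\|$ almost everywhere outside $T$. It is at most $M\Delta_k$ almost everywhere on $T$. Since the test in (b) failed,

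$$-\tfrac14\|w\|<M|T|-\tfrac12\|w\|(1-|T|).$$

Thus $|T|>\|w\|/(6M)>\epsilon_k/(12L)$.

The sets $T$ form a definable family with parameters $(x_k,s,w,\mu_k)$, so their number of components is uniformly bounded. Hence $T$ contains an interval of length at least $\epsilon_k/C$. The search meets this interval within $O(\epsilon_k^{-1})$ tests. ∎

**Theorem 4.2.** *Under the assumptions of Theorem 3.10, use the search of Lemma 4.1, and suppose that Step 2 takes a bounded number of evaluations per iteration. Let $N_k$ be the number of evaluations before iteration $k$. There is $\rho>0$ such that, in cases (i) and (ii),*

$$\|x_k-x^*\|=O(k^{-\rho})\qquad\text{and}\qquad\|x_k-x^*\|=O(N_k^{-\rho}).$$

*In case (iii), $\|x_k-x^*\|=O(\mu_k^{-\rho})$.*

*Proof.* Case (iii) follows from (3.6). In the other cases put $\delta_k=\min_{j\le k}\epsilon_j$. The indices attaining this minimum tend to infinity, so (3.4) gives $\|x_k-x^*\|\le C\delta_k^\beta$.

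Before iteration $k$ there are at most $4\Phi_0\delta_k^{-3}$ successful iterations. By (2.5), $\mu_k=O(\delta_k^{-2})$, so there are $O(|\ln\delta_k|)$ penalty iterations. Any run of consecutive reducing iterations has length at most $|\log_2\delta_k|$. Hence $k=O(\delta_k^{-4})$. Each of these iterations uses $O(\delta_k^{-3})$ evaluations, so $N_k=O(\delta_k^{-7})$. Take $\rho=\beta/7$. ∎

For smooth problems, case (iii) still gives the complementary approximate Kuhn-Tucker (CAKKT) condition of Andreani, Martínez and Svaiter(2010).

**Corollary 4.3.** *In Theorem 3.10, suppose also that $f$ and the $c_i$ have locally Lipschitz gradients. In case (iii) there are vectors $\lambda^k$, with $\lambda_i^k\ge0$ for $i\in I$, such that along the penalty iterations*

$$\nabla f(x_k)-\sum_i\lambda_i^k\nabla c_i(x_k)\to0,\qquad\lambda_i^kc_i(x_k)\to0\quad(i\in E\cup I). \tag{4.1}$$

*Proof.* By (2.7),

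$$w_k=\sum_l\alpha_l\big(\nabla f(y_l)-\mu_k\nabla c(y_l)\xi_l\big)$$

with convex weights $\alpha_l$, points $y_l\in B(x_k,\epsilon_k^2)$ and $\xi_l\in\Lambda(y_l)$. Put $\lambda^k=\mu_k\sum_l\alpha_l\xi_l$. The first expression in (4.1) has norm at most $\mu_k\epsilon_k+C\mu_k\epsilon_k^2$.

If $i\in I$ and $\lambda_i^k>0$, then $c_i(y_l)\le0$ for some $l$. So for every $i$ we have $|\lambda_i^kc_i(x_k)|\le\mu_k(v_k+L\epsilon_k^2)$. Both bounds tend to zero, because $(\mu_k\epsilon_k)^2<\mu_kv_k\to0$ by Lemma 3.9. ∎

For these smooth problems, a feasible limit is therefore also a Kuhn-Tucker point under the CAKKT-regularity of Andreani, Martínez, Ramos and Silva(2018).

## 5. Examples

The first example shows that the original algorithm does not satisfy Theorem 3.5 or Theorem 3.10, even for polynomials.

**Example 5.1.** Consider

$$\min\ z\quad\text{s.t.}\quad y+y^2=0,\qquad yz=0 .$$

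Near the origin $F$ is the line $y=0$ and $v\ge|y|/2$, so the error bound holds. The origin is not a Kuhn-Tucker point.

Run the algorithm of Liu and Yuan(2001) from $(1,0)$ with the Euclidean norm. In their notation, take $B_k=0$, $\delta\Delta_0\ge1$ and zero stopping tolerance. At a point $(y,0)$ with $0<y\le1$, the constraint Jacobian is $\operatorname{diag}(1+2y,\,y)$. The first subproblem gives the Newton step, and the second gives zero. The penalty parameter is unchanged. The ratio of actual to predicted reduction is

$$1-\frac{y+y^2}{(1+2y)^2}>\frac34,$$

so the radius never decreases. The next iterate is $(y^2/(1+2y),0)$, and the sequence converges to the origin.

**Example 5.2.** A complementarity condition between two functions $p$ and $q$ can be written as the Lipschitz equation $\min\{p(x),q(x)\}=0$. The error bound then holds in two familiar situations.

- All constraint functions are piecewise affine, see Robinson(1981).
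- The Mangasarian–Fromovitz condition for complementarity problems holds at $x^*$. It excludes any nonzero $\lambda\in\Lambda(x^*)$ with $0\in\sum_i\lambda_i\partial c_i(x^*)$, and this implies (1.3), see Ioffe(1979).

In either situation, for locally Lipschitz subanalytic data, a feasible limit of Algorithm 2.2 is B-stationary. Neither linear independence nor a combinatorial subproblem is needed.

For instance, take

$$\min\ -y-z\quad\text{s.t.}\quad\min\{y,z\}=0,\qquad1-y\ge0,\qquad1-z\ge0 .$$

The origin maximizes $f$ on $F$. Yet it satisfies (1.2), with multiplier $-2$ and subgradient $(\frac12,\frac12)$, so Clarke stationarity does not exclude it.

Case (iii) cannot occur here, because the constraints are piecewise affine. Case (ii) cannot occur either. From an infeasible point with $y\le z$, the direction towards $(0,1)$ is a descent direction for $v$, and the case $y\ge z$ is symmetric. Hence every bounded run converges to $(1,0)$ or $(0,1)$, the only B-stationary points.

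The results have several limitations. The exponents and constants depend on the problem and on the run, and the number of directions $d_i$ needed may be exponential in $n$. We claim neither B-stationarity in case (iii) nor a superlinear rate. The algorithm has not been tested numerically.
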